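\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\uC}{\underline{C}}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\sloppy
\title{Short proofs of coset code gains\\ for three non-additive channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Padakandla and Pradhan exhibited non-additive $3$-user interference and broadcast channels on which coset codes reach a rate triple outside the single-letter Han--Kobayashi and Marton type regions for iid codes. We give a short self-contained proof, under the same conditions on the channel parameters. One converse serves both channels. It uses three rate inequalities, a comparison of two odds ratios, and no cardinality bounds. The codes are obtained by conditioning iid words on their syndromes and weights. For the same authors' multiple access channel with distributed states, where the comparison was numerical, we prove a sum rate gap analytically at Hamming costs $\frac14$.
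\end{abstract}

\section{Introduction and Preliminaries}
\label{Sec:Intro}

Most inner bounds in multi-terminal information theory come from codebooks drawn iid. K\"orner and Marton \cite{KM} found a problem in which a shared linear code does better, and similar gains were later found for additive channels \cite{NG,PZ,BPT}. Padakandla and Pradhan \cite{PP} showed that additivity is not needed. Their main result \cite[Props.~1--5]{PP} concerns $3$-user interference and broadcast channels ($3$-IC, $3$-BC) in which receiver (Rx) $1$ is disturbed by the logical OR of two binary inputs. Under one inequality on the parameters, coset codes give every user its point-to-point capacity. Under a second, compatible inequality, iid codes do not. Here and below, as in \cite{PP}, a statement about iid codes refers to the single-letter regions defined in \cite{PPIC,PPBC,PPMAC}, and not to their multi-letter extensions.

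The proofs are in the companion articles \cite{PPIC,PPBC}. Achievability there passes through general coding theorems for partitioned coset codes, and each channel has its own converse. For the $3$-BC, the converse has to deal with seven layers of codebooks and with the rate loss of precoding. The closest recent work is by Bernard and Padakandla \cite{BP}, who prove a rate loss for a classical-quantum channel without cardinality bounds. Their short broadcast converse \cite[Prop.~3]{BP} treats XOR interference and a reduced scheme with five layers. Two-user counterexamples to the optimality of the Han--Kobayashi and Marton regions are also known \cite{NXY,HLL}. These rest on two-letter coding over other channels.

We keep the plan of \cite{PP}: Rx $1$ must learn the OR, iid codes reveal it only by revealing both arguments, and coset codes reveal it through a ternary sum. Three devices shorten the execution. First, both iid regions imply the same three inequalities, so a single lemma gives all the converses. Second, the rate loss follows by computing the odds ratio of a $2\times2$ table in two ways, and no Gelfand--Pinsker capacity \cite{GP} has to be evaluated. Third, we obtain the channel codes from syndrome source codes, which avoids any analysis of correlated random codebooks. This last device is not ours; see \cite{Mur,YAG,WK}.

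Sections \ref{Sec:IC} and \ref{Sec:BC} prove the main result. Section \ref{Sec:MAC} is independent of them. It treats, at one cost level, the multiple access channel with distributed states (MAC-DSTx) for which \cite{PP} gives a plot.

All alphabets are finite and logarithms are binary. We write $h_b$ for binary entropy, $a*b=a(1-b)+(1-a)b$, and $\F_q$ for the field of size $q$. As in \cite{PPIC,PPBC}, a code may miss the target rates and costs by an arbitrarily small amount. The only coding theorems we use are the linear Slepian--Wolf theorem \cite{Csi} and, in Section \ref{Sec:MAC} alone, the leftover hash lemma \cite{ILL}, in the following standard form.

\begin{fact}
\label{Fact:Hash}
Let $(U^n,Y^n)$ consist of iid copies of $(U,Y)$, with $U\in\F_q$. Let $G$ be an independent uniform $k\times n$ matrix over $\F_q$ whose \emph{rate} $\frac kn\log q$ tends to $r$.

(a) If $r>H(U|Y)$, then $U^n$ can be recovered from $(G,GU^n,Y^n)$ with probability tending to $1$.

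(b) If $r<H(U|Y)$, then replacing $GU^n$ by an independent uniform vector changes the law of $(G,GU^n,Y^n)$ by $o(1)$ in total variation.
\end{fact}

The iid regions are closures, so we must work with sequences of test channels whose alphabets may grow. We do so by applying the next lemma to conditional laws of the channel inputs.

\begin{lemma}
\label{Lem:Compact}
(a) Let $f,g\ge0$ be continuous on a compact set $K$, with $g=0$ wherever $f=0$. For $K$-valued random variables $\xi_n$, $\E f(\xi_n)\to0$ implies $\E g(\xi_n)\to0$.

(b) Let $F$ be differentiable and strictly concave on $[0,1]$, and let $\hat a>0$ be its maximizer on $[0,t]$. If $\xi_n\in[0,1]$ and $\E\xi_n\le t$, then $\E F(\xi_n)\le F(\hat a)$. If moreover $\E F(\xi_n)\to F(\hat a)$, then $\E|\xi_n-\hat a|\to0$.
\end{lemma}
\begin{IEEEproof}
(a) On the compact set $\{g\ge\epsilon\}$, $f$ is bounded away from $0$. Hence $g\le\epsilon+M_\epsilon f$ on $K$ for some constant $M_\epsilon$.

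(b) The slope $\lambda=F'(\hat a)$ is nonnegative, and is zero unless $\hat a=t$. The function $f(a)=F(\hat a)+\lambda(a-\hat a)-F(a)$ is nonnegative, vanishes only at $\hat a$, and satisfies $\E f(\xi_n)\le F(\hat a)-\E F(\xi_n)$. Apply (a) with $g(a)=|a-\hat a|$.
\end{IEEEproof}

\section{$3$-user interference channels}
\label{Sec:IC}
\subsection{$3$-to-$1$ Interference Channels}

The following family contains Examples 1 and 2 of \cite{PP}.

\begin{example}
\label{Ex:IC}
All inputs and outputs are binary, and $\delta,\tau,\tau_1\in(0,\frac12)$. The Hamming cost constraint is $\tau_1$ for $X_1$, and $\tau_2=\tau_3=\tau$ for $X_2,X_3$. For $j=2,3$, $Y_j$ is $X_j$ flipped with probability $\delta$. The output $Y_1$ is produced from $X_1$ and $S=X_2\vee X_3$ by a MAC. Let $\mu_s(a)$ be the probability that $Y_1=1$ when $S=s$ and $X_1$ is Bernoulli$(a)$. We assume that the affine functions $\mu_0,\mu_1$ map $[0,1]$ into $(0,1)$, with $\mu_0$ strictly increasing and $\mu_1$ strictly decreasing.
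\end{example}

In \cite[Ex.~1]{PP} the MAC is \emph{additive}: $\mu_0(a)=1-\mu_1(a)=a*\delta_1$, with $\delta_1\in(0,\frac12)$. In \cite[Ex.~2]{PP}, $\mu_0(a)=0.011+0.969a$ and $\mu_1(a)=0.99-0.983a$.

Put $\sigma=2\tau-\tau^2$ and define the strictly concave functions
\begin{align*}
\psi(a)&=h_b(a*\delta)-h_b(\delta),\\
\phi_s(a)&=h_b(\mu_s(a))-(1-a)h_b(\mu_s(0))-ah_b(\mu_s(1)),
\end{align*}
and $\phi=(1-\sigma)\phi_0+\sigma\phi_1$. Each vanishes exactly at $0$ and $1$. Let $a^*>0$ maximize $\phi$ on $[0,\tau_1]$. The rate triple of interest is
\[
\uC=(C_1,C,C),\qquad C_1=\phi(a^*),\quad C=\psi(\tau).
\]
Let $p^*$ be the law under which the inputs are independent with means $a^*,\tau,\tau$, and let $I^*$ be the value of $I(S;Y_1)$ under $p^*$. Under this law, $I(X_1;Y_1|S)=C_1$ and $I(X_1S;Y_1)=C_1+I^*$. For the additive MAC, $\phi_0=\phi_1=\phi$ and $a^*=\tau_1$.

What would iid codes need in order to reach $\uC$? We isolate the few features that the $3$-IC and $3$-BC schemes share. In the next definition, $A_j$ stands for everything that Rx $j\in\{2,3\}$ decodes, $T_j$ for the non-private part of $A_j$, and $T$ for the part common to Rxs $2$ and $3$. Rx $1$ decodes a non-private part $B$ and a private part $V$.

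\begin{definition}
\label{Def:Layering}
A \emph{layering} is a tuple $(T,T_2,T_3,A_2,A_3,B,V)$, jointly distributed with inputs that meet the cost constraints, and independent of the outputs given the inputs. We require, for $j=2,3$, that $T$ be a function of $T_j$ and $T_j$ a function of $A_j$, and that $B$ be a function of $(T_2,T_3)$. Put
\begin{align*}
\Gamma={}&\min_{\{j,k\}=\{2,3\}}\big[I(A_j;Y_j)+I(A_k;Y_k|T)\big]\\
&-I(A_2;A_3|T).
\end{align*}
The layering \emph{supports} $(R_1,R_2,R_3)$ if
\begin{align}
R_2+R_3&\le\Gamma,\label{Eq:M1}\\
R_1+R_2+R_3&\le\Gamma+I(V;Y_1|B)-I(V;A_2A_3|B),\label{Eq:M2}\\
R_1+2R_2+2R_3&\le I(X_1S;Y_1)+2C\nonumber\\
&\quad+H(X_2|T_2)+H(X_3|T_3).\label{Eq:M3}
\end{align}
\end{definition}

\begin{lemma}
\label{Lem:Core}
Suppose that a sequence of layerings supports rate triples tending to $\uC$. Assume that either (i) the MAC is additive, or (ii) in every layering, $V=X_1$ and $P(X_1=1|B,S)$ is a function of $T$. Then $I^*\ge2C$.
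\end{lemma}

\begin{IEEEproof}
Limits are taken along the sequence, and limits of random variables are in mean.

\emph{Step 1: users $2$ and $3$ are nearly independent.} For $k=2,3$ we have $I(A_k;Y_k|T)\le I(A_k;Y_k)\le C$. Thus $\Gamma\le2C$, and \eqref{Eq:M1} forces $I(A_2;A_3|T)\to0$ and
\[
I(A_k;Y_k|T)=\E\psi(t_k)-\E\psi\big(P(X_k=1|A_k)\big)\to C,
\]
where $t_k=P(X_k=1|T)$. The first expectation is at most $C$ and the second is nonnegative. Lemma \ref{Lem:Compact} therefore gives $t_k\to\tau$ and $H(X_k|A_k)\to0$. Consequently
\begin{align*}
I(T_2X_2;T_3X_3|T)&\le I(A_2;A_3|T)\\
&\quad+H(X_2|A_2)+H(X_3|A_3)\to0.
\end{align*}
Let $\tilde P$ keep the laws of $(T,T_2,X_2)$ and $(T,T_3,X_3)$, but make $(T_2,X_2)$ and $(T_3,X_3)$ independent given $T$. By Pinsker's inequality, $\tilde P$ is within $o(1)$ of the true law in total variation. In particular, $P(S=1|T)\to\sigma$.

\emph{Step 2: Rx $1$ has no slack.} We have $I(V;S|B)\le I(V;A_2A_3|B)+H(S|A_2A_3)$, and the last term tends to $0$ by Step 1. So \eqref{Eq:M2} and the chain rule give
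\begin{align*}
C_1-o(1)&\le I(V;Y_1|B)-I(V;S|B)\\
&=I(V;Y_1|BS)-I(V;S|BY_1)\\
&=\E\phi_S(a)-I(X_1;Y_1|BVS)-I(V;S|BY_1),
\end{align*}
where $a=P(X_1=1|B,S)$. In case (i), $\phi_S=\phi$. In case (ii), $a$ is a function of $T$ and $P(S=1|T)\to\sigma$. In both cases $\E\phi_S(a)=\E\phi(a)+o(1)$, and Lemma \ref{Lem:Compact}(b) yields
\begin{equation}
\label{Eq:NoSlack}
a\to a^*,\quad I(X_1;Y_1|BVS)\to0,\quad I(V;S|BY_1)\to0.
\end{equation}
The law of $(X_1,S)$ therefore tends to its law under $p^*$.

\emph{Step 3: rate loss.} We show that $H(S|B)\to0$. For two laws $\pi,\rho$ of $(X_1,S)$, each extended to $Y_1$ by the MAC, put
\begin{align*}
f(\pi,\rho)={}&\sum_s\big|\pi(X_1=1,S=s)-a^*\pi(S=s)\big|\\
&+I_\rho(X_1;Y_1|S)\\
&+\sum_y\rho(y)\big|\rho(S=1|y)-\pi(S=1|y)\big|,
\end{align*}
where $y$ runs over the values of $Y_1$. In case (ii), restrict $\rho$ to the closed set of laws under which $X_1$ is constant. All transition probabilities of the MAC are positive, so $f$ is continuous. If $\pi$ and $\rho$ are the conditional laws given $B$ and given $(B,V)$, then $\E f\to0$ by \eqref{Eq:NoSlack} and Pinsker's inequality. By Lemma \ref{Lem:Compact}(a), it suffices to show that $f(\pi,\rho)=0$ implies $H_\pi(S)=0$.

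Suppose that $f=0$ and $H_\pi(S)>0$. Then $\pi$ and $\rho$ give the same positive conditional law of $S$ given $Y_1$. Their $2\times2$ tables for $(S,Y_1)$ thus have the same odds ratio $p_{00}p_{11}/(p_{01}p_{10})$. Now compute this ratio from the law of $Y_1$ given $S$. If $X_1$ has mean $a_s$ given $S=s$, it equals
\[
\Lambda(a_0,a_1)=\frac{1-\mu_0(a_0)}{\mu_0(a_0)}\cdot\frac{\mu_1(a_1)}{1-\mu_1(a_1)}.
\]
Under $\pi$ we have $a_0=a_1=a^*$. Under $\rho$ we have $a_0,a_1\in\{0,1\}$, because $I_\rho(X_1;Y_1|S)=0$. Since
\[
\Lambda(0,0)>\Lambda(a^*,a^*)>\Lambda(1,1),
\]
$\rho$ must have $a_0\ne a_1$. This is excluded in case (ii). In case (i) it is impossible too, as $\Lambda(0,1)=\Lambda(1,0)=1<\Lambda(\tau_1,\tau_1)$.

\emph{Step 4: the OR reveals its arguments.} By Step 3, some function $\hat S$ of $(T_2,T_3)$ has $P(\hat S\ne S)\to0$, and hence $\tilde P(\hat S\ne S)\to0$. Let $e(t)$ be the least probability of error in guessing $X_2$ from $T_2$, given $T=t$. Under $\tilde P$ and given $T$, further conditioning on $T_3$ and on $X_3=0$ does not change the law of $(T_2,X_2)$. It makes $S$ equal to $X_2$, and $\hat S$ a function of $T_2$. Therefore
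\[
\E[(1-t_3)e(T)]\le\tilde P(\hat S\ne S)\to0.
\]
As $t_3\to\tau<1$, we get $\E e(T)\to0$, and Fano's inequality gives $H(X_2|T_2)\to0$. By symmetry, $H(X_3|T_3)\to0$. In the limit, \eqref{Eq:M3} reads $C_1+4C\le C_1+I^*+2C$.
\end{IEEEproof}

The iid region $\alpha_u$ of a $3$-to-$1$ IC \cite[Def.~4]{PPIC} is the closure of a union over test channels that meet the costs and make $X_1$, $(U_2,X_2)$, $(U_3,X_3)$ independent given $Q$. The rate constraints include, for $j=2,3$,
\begin{gather}
R_1\le I(X_1;Y_1|QU_2U_3),\quad R_j\le I(U_jX_j;Y_j|Q),\label{Eq:HK1}\\
\sum_{i=1}^3R_i\le I(U_2U_3X_1;Y_1|Q)+\sum_{j=2}^3I(X_j;Y_j|QU_j).\label{Eq:HK2}
\end{gather}

\begin{prop}
\label{Prop:ICConverse}
In Example \ref{Ex:IC}, $\uC\notin\alpha_u$ if
\begin{equation}
\label{Eq:Upper}
I^*<2C.
\end{equation}
\end{prop}
\begin{IEEEproof}
Take $T=Q$, $T_j=(Q,U_j)$, $A_j=(Q,U_j,X_j)$, $B=(Q,U_2,U_3)$ and $V=X_1$. Then $I(A_2;A_3|T)=I(V;A_2A_3|B)=0$, so \eqref{Eq:HK1} gives \eqref{Eq:M1} and \eqref{Eq:M2}. Adding $R_2+R_3\le2C$ to \eqref{Eq:HK2} gives \eqref{Eq:M3}. Case (ii) of Lemma \ref{Lem:Core} applies.
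\end{IEEEproof}

We turn to coset codes. As observed in \cite{PP}, $S$ is a function of $Z=X_2+X_3\in\F_3$. The sum $Z$ determines $(X_2,X_3)$ unless $Z=1$, so $H(Z)=2h_b(\tau)-2\tau(1-\tau)$ under $p^*$.

\begin{prop}
\label{Prop:Coset}
In Example \ref{Ex:IC}, suppose that
\begin{equation}
\label{Eq:Lower}
I^*\ge C+h_b(\tau)-2\tau(1-\tau).
\end{equation}
Then $\uC$ is achievable. Each codebook can be taken to consist of the binary words of one weight in a coset of a ternary linear code, with users $2$ and $3$ sharing the linear code.
\end{prop}
\begin{IEEEproof}
Work under $p^*$. Put $r_1=H(X_1|ZY_1)$ and $r_2=r_3=H(X_2|Y_2)$. Then $H(X_j)-r_j=C_j$, where $C_2=C_3=C$. Since $H(Z|Y_1)=H(Z)-I^*$, condition \eqref{Eq:Lower} says that $H(Z|Y_1)\le r_2$.

Draw uniform ternary matrices $G_j$ of rate $r_j+\epsilon$, with $G_2=G_3$, and feed the channel iid words $X_j^n$. The \emph{label} of $X_j^n$ is the pair formed by its syndrome $G_jX_j^n$ and its Hamming weight. Let $\mathcal C_j$ be the set of binary words with that label. Reveal the matrices and labels to all Rxs. With probability tending to $1$, the following hold.
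\begin{enumerate}
\item Each Rx $j$ recovers $X_j^n$. For $j=2,3$ this is Fact \ref{Fact:Hash}(a). Rx $1$ knows $G_2Z^n=G_2X_2^n+G_3X_3^n$, so by the same fact it recovers first $Z^n$ and then $X_1^n$.
\item The weight of $X_j^n$ is at most $n(\tau_j+\epsilon)$.
\item $|\mathcal C_j|\ge2^{n(C_j-2\epsilon)}$. Indeed, there are at most $2^{n(r_j+\epsilon+o(1))}$ labels. The smaller classes therefore contain at most $2^{n(H(X_j)-\epsilon+o(1))}$ words in all, and such a set has vanishing probability.
\end{enumerate}
By averaging, fix matrices and labels for which 2) and 3) hold, and 1) has conditional probability $1-o(1)$. Words of equal weight are equally likely. Given the labels, the $X_j^n$ are thus independent and uniform on the sets $\mathcal C_j$. These sets are the required codebooks.
\end{IEEEproof}

The conditions are exactly those of \cite{PP}. The hypothesis for iid codes in \cite[Props.~1, 3, 4]{PP} is $C_1+2C>I(X_1S;Y_1)$ under $p^*$, which is \eqref{Eq:Upper}. The hypothesis for coset codes in \cite[Props.~2, 3, 5]{PP} is $C\le h_b(\tau)-H(Z)+I^*$, which is \eqref{Eq:Lower}.

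Both hold for the parameters chosen in \cite{PP}, where $\delta=0.067$. For the additive MAC with $\delta_1=0.01$, $\tau_1=\frac1{90}$ and $\tau=0.15$, the right side of \eqref{Eq:Lower}, $I^*$ and $2C$ are, to four places,
\[
0.7159<0.7181<0.7221.
\]
For the MAC of \cite[Ex.~2]{PP} with $\tau_1=0.01$ and $\tau=0.1525$, we have $\phi'(\tau_1)>0$, so $a^*=\tau_1$, and the three numbers are
\[
0.7230<0.7261<0.7309.
\]

\subsection{$3$-user Interference Channels}

Does the construction survive when every Rx suffers interference? In \cite[Ex.~3]{PP},
\[
Y_j=(X_j\wedge N_{j1})\oplus(X_i\vee X_k)\oplus N_{j2}
\]
for distinct $i,j,k$. The noise bits are independent with means $0.221$ and $0.1$, and all costs equal $0.1284$. Take independent inputs with this mean and put $Z_j=X_i+X_k\in\F_3$. To four places,
\[
H(Z_j|Y_j)=0.5331<0.5340=H(X_j|Z_jY_j).
\]
Repeat the last proof with a single matrix of rate $H(X_j|Z_jY_j)+\epsilon$ for all three users, letting Rx $j$ recover $Z_j^n$ and then $X_j^n$. All users simultaneously achieve $I(X_j;Y_j|X_i\vee X_k)$, as asserted in \cite{PP}.

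\section{$3$-user broadcast channel}
\label{Sec:BC}

\begin{example}
\label{Ex:BC}
Take Example \ref{Ex:IC} with the additive MAC, $\delta_1\in(0,\frac12)$, and let one transmitter choose $(X_1,X_2,X_3)$ under the same three cost constraints. This is \cite[Ex.~4]{PP}.
\end{example}

Can a single transmitter close the gap by precoding? Case (i) of Lemma \ref{Lem:Core} already allows arbitrary dependence among the inputs. It only remains to find \eqref{Eq:M1}--\eqref{Eq:M3} inside the three-user Marton region $\alpha_{\mathcal U}$ of \cite[Sec.~II-D]{PPBC}, which we recall.

There are seven layers: a public layer $W$, a layer $U_{ij}=U_{ji}$ for each pair of Rxs, and a private layer $V_i$ for each Rx. With $\{i,j,k\}=\{1,2,3\}$, Rx $i$ decodes $A_i=(W,U_{ij},U_{ik},V_i)$. The layers carry message rates $r_0,r_{ij},r_i\ge0$ whose total is $R=R_1+R_2+R_3$. Since $V_1$ carries only a part of message $1$, we have $r_1\le R_1$. The layers other than $W$ also have bin rates $b_{ij},b_i\ge0$.

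The region is the closed convex hull of a union over test channels that meet the costs. Every constraint is conditioned on a time sharing variable $Q$, so the union is already convex. We absorb $Q$ into $W$, which can only relax the constraints. Put
\begin{gather*}
T=(W,U_{23}),\qquad B=(W,U_{12},U_{13}),\\
J_i=I(U_{ij};U_{ik}|W),\qquad d_i=r_0+r_{ij}+r_{ik}+r_i,\\
b=b_{12}+b_{13}+b_{23}+b_2+b_3.
\end{gather*}
The decoding constraints (7)--(9) and (11) of \cite{PPBC} give, for all distinct $i,j,k$,
\begin{align}
r_i+b_i&\le I(V_i;Y_i|WU_{ij}U_{ik}),\label{Eq:P1}\\
r_i+b_i+r_{ij}+b_{ij}&\le I(A_i;Y_i|WU_{ik})+J_i,\label{Eq:P2}\\
d_i+b_i+b_{ij}+b_{ik}&\le I(A_i;Y_i)+J_i.\label{Eq:P3}
\end{align}
The encoding constraints (2), (5) and (6) of \cite{PPBC} give\footnote{The right side of \cite[(5)]{PPBC}, for Rxs $2$ and $3$, is
$I(U_{12};U_{23}|W)+I(U_{12}U_{23};U_{13}|W)+I(V_2;U_{13}|TU_{12})+I(V_3;U_{12}|TU_{13})+I(V_2;V_3|TU_{12}U_{13})$.
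The first two terms sum to $J_2+J_3+I(U_{12};U_{13}|T)$, and the chain rule gives \eqref{Eq:C2}. The right side of \cite[(6)]{PPBC} exceeds this by $I(V_1;U_{23}|B)+I(V_1;V_2V_3|BU_{23})=I(V_1;A_2A_3|B)$.}
\begin{align}
b_{ij}+b_{ik}&\ge J_i,\label{Eq:C1}\\
b&\ge J_2+J_3+I(A_2;A_3|T),\label{Eq:C2}\\
b+b_1&\ge J_2+J_3+I(A_2;A_3|T)+I(V_1;A_2A_3|B).\label{Eq:C3}
\end{align}
We do not need the remaining constraints.

\begin{prop}
\label{Prop:BC}
In Example \ref{Ex:BC}, \eqref{Eq:Upper} implies $\uC\notin\alpha_{\mathcal U}$, and \eqref{Eq:Lower} implies that coset codes achieve $\uC$.
\end{prop}
\begin{IEEEproof}
The codes of Proposition \ref{Prop:Coset} are also broadcast codes, which proves the second claim. For the first, set $T_j=(T,U_{1j})$ for $j=2,3$, and $V=V_1$. By Lemma \ref{Lem:Core}, it suffices to verify \eqref{Eq:M1}--\eqref{Eq:M3}.

Add \eqref{Eq:P3} for $i=2$ to \eqref{Eq:P2} for $(i,j)=(3,1)$. Every layer except $V_1$ is counted once, so
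\[
R-r_1+b\le I(A_2;Y_2)+I(A_3;Y_3|T)+J_2+J_3.
\]
The same holds with $2$ and $3$ exchanged. Subtracting \eqref{Eq:C2} gives \eqref{Eq:M1}, because $R_2+R_3\le R-r_1$. Adding instead \eqref{Eq:P1} for $i=1$ and subtracting \eqref{Eq:C3} gives \eqref{Eq:M2}.

Next, \eqref{Eq:P3} and \eqref{Eq:C1} give $d_i\le I(A_i;Y_i)$. Hence $d_1\le I(X_1S;Y_1)$ and $d_2,d_3\le C$. For $j=2,3$, \eqref{Eq:P1} gives $r_j\le I(X_j;Y_j|T_j)\le H(X_j|T_j)$. Counting each layer shows that
\[
R+(R-r_1)\le d_1+d_2+d_3+r_2+r_3,
\]
and \eqref{Eq:M3} follows.
\end{IEEEproof}

The first numerical instance of Section \ref{Sec:IC} therefore separates coset codes from $\alpha_{\mathcal U}$ as well.

\begin{remark}
In \cite[Prop.~5]{PP}, achievability is phrased through the single-letter region of a partitioned coset scheme. Our construction bypasses that region, but the constraints of the scheme, as listed in \cite[Thm.~1]{Pad}, are easily checked. Use the inputs under $p^*$ as auxiliaries, and cosets of rate $\log3-r$. The constraints reduce to $R_1<C_1+\min\{0,r-H(Z|Y_1)\}$, $R_j<h_b(\tau)-r$ for $j=2,3$, and
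\[
\max\{H(X_2|Y_2),H(Z|X_1Y_1)\}<r<H(X_2\pm X_3).
\]
Under \eqref{Eq:Lower}, they admit rates tending to $\uC$ as $r\downarrow H(X_2|Y_2)$.
\end{remark}

\section{Communicating over a MAC-DSTx}
\label{Sec:MAC}

\begin{example}
\label{Ex:MAC}
The states $S_1,S_2$ are independent fair bits, iid in time. Encoder $j$ knows $S_j^n$ non-causally and has a binary input $X_j$ with Hamming cost constraint $\tau_j$. The output $Y$ is $Z=X_1\oplus S_1\oplus X_2\oplus S_2$, flipped with the input and state dependent probability $\eta$ in Table \ref{Table:Flip}. This is \cite[Ex.~5]{PP}.
\end{example}

\begin{table}[h]
\centering
\caption{The flip probability $\eta$ in Example \ref{Ex:MAC}}
\label{Table:Flip}
\begin{tabular}{|c|cccc|}\hline
$x_1x_2\ \backslash\ s_1s_2$&00&01&10&11\\\hline
00&0.08&0.07&0.06&0.04\\
01&0.10&0.12&0.05&0.11\\
10&0.08&0.08&0.06&0.10\\
11&0.08&0.08&0.06&0.09\\\hline
\end{tabular}
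\end{table}

In the iid region $\alpha$ of \cite{PPMAC}, we also allow a time sharing variable $Q$ independent of the states. The triples $(U_j,X_j,S_j)$, $j=1,2$, are independent given $Q$, and the rates of a test channel obey
\begin{equation}
\label{Eq:MACSum}
R_1+R_2\le I(U_1U_2;Y|Q)-\sum_{j=1}^2I(U_j;S_j|Q).
\end{equation}
Following Philosof and Zamir \cite{PZ}, we bound this expression one value of $(Q,U_1,U_2)$ at a time. The coding scheme is also theirs, as extended to noisy channels in \cite{PPMAC}. We analyze it in the manner of \cite{YAG}.

\begin{prop}
In Example \ref{Ex:MAC} with $\tau_1=\tau_2=\frac14$, every pair in $\alpha$ has $R_1+R_2\le0.425$, whereas nested coset codes achieve every pair with $R_1+R_2\le0.434$.
\end{prop}
\begin{IEEEproof}
\emph{Iid codes.} Call $|\E(-1)^A|$ the bias of a bit $A$. Given $(Q,U_1,U_2)$, let $y,\nu_j,m_j$ be the biases of $Y$, $S_j$, $X_j\oplus S_j$, and let $c_j$ be the mean of $X_j$. Then $m_j\le\nu_j+2c_j$, and $Z$ has bias $m=m_1m_2$. The function $k(t)=1-h_b(\frac{1-t}2)$ is convex and increasing on $[0,1]$, and $k(t)\ge0.72t^2$ by Pinsker's inequality. The right side of \eqref{Eq:MACSum} is at most $\E[k(y)-k(\nu_1)-k(\nu_2)]$.

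The table shows that $0.08-0.03s_1-0.01s_2\le\eta\le0.12$. Writing $1-2\eta=0.76+(0.24-2\eta)$, where the bracket is nonnegative, we obtain
\[
y\le0.76m+0.12+\gamma,\qquad\gamma=0.03\nu_1+0.01\nu_2\le0.04.
\]
Since $k(0.16)<0.019$, $k(0.88)<0.673$ and $k(0.92)<0.758$, convexity gives
\begin{align*}
k(y)&\le(1-m)k(0.16)+mk(0.88+\gamma)\\
&\le0.019+0.654m+2.2\gamma\\
&\le0.019+\textstyle\sum_j(0.327m_j^2+0.066\nu_j).
\end{align*}
For fixed $\nu_j$, the expression
\[
0.327m_j^2+0.066\nu_j-0.72\nu_j^2-0.4(m_j-\nu_j)^+
\]
is increasing in $m_j$ on $[0,\nu_j]$ and convex on $[\nu_j,1]$. Its values at $m_j=\nu_j$ and $m_j=1$ are $0.066\nu_j-0.393\nu_j^2$ and $0.466\nu_j-0.72\nu_j^2-0.073$. Both are below $0.003$. As $(m_j-\nu_j)^+\le2c_j$, it follows that
\[
k(y)-k(\nu_1)-k(\nu_2)\le0.025+0.8(c_1+c_2).
\]
The expectation is at most $0.425$.

\emph{Coset codes.} Let $X_1,X_2$ be independent Bernoulli$(\frac14)$ bits, independent of the states, and put $U_j=X_j\oplus S_j$. Averaging the table gives $P(Y\ne Z)=0.0728125$, so
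\[
H(U_j|S_j)-H(Z|Y)\ge h_b(\tfrac14)-h_b(0.0728125)>0.434.
\]
Take $n$ iid copies, and a uniform binary matrix $G$ of rate $h_b(\frac14)-\epsilon$ whose top block $G'$ has rate $H(Z|Y)+\epsilon$. By Fact \ref{Fact:Hash}(a), a decoder that knows $G'Z^n$ can recover $Z^n$ from $Y^n$, and with it $GZ^n=GU_1^n\oplus GU_2^n$.

Now choose the two syndromes $GU_j^n$ uniformly and independently of each other and of the states. Let encoder $j$ draw $X_j^n$ from its conditional law given $G$, its syndrome and $S_j^n$, arbitrarily if that law is undefined. By Fact \ref{Fact:Hash}(b), the joint law changes by $o(1)$. Words of weight above $n(\frac14+\epsilon)$ have vanishing probability, and we replace them by the zero word.

Divide the coordinates below the top block between the users. Each user's message is its own syndrome on its own coordinates. By averaging, fix $G$, all other syndrome entries and the encoders' randomness so that the error probability remains $o(1)$. Then $G'Z^n$ is a known constant outside the error event, and $GZ^n$ reveals both messages. The sum rate is $h_b(\frac14)-H(Z|Y)-2\epsilon$, divided in any proportion.
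\end{IEEEproof}

\end{document}
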